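\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[top=3cm,bottom=3cm,left=3.25cm,right=3.25cm]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ew}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\veps}{\varepsilon}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Global Maximum Likelihood and Uniform Inference in Recursive Linear
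  Models with Correlated Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A recursive linear model describes a multivariate normal distribution by
  an acyclic system of linear equations whose errors may be correlated.
  Its likelihood analysis usually relies on two unverified assumptions: that
  a local optimizer has found the global maximum, and that chi-square
  approximations are accurate at the given sample size. We show that both
  are controlled by one number, the `margin', which is computed from
  Fisher-information matrices at a single parameter point. For every acyclic
  path diagram, a solution of the likelihood equations whose standardized
  misfit is less than one thirtieth of its margin is the unique global
  maximum. If any parameter point has misfit below an absolute multiple of
  its margin, then a new algorithm finds the global maximum by polynomially
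  many least squares computations. The margin also bounds the error of
  chi-square approximations, and screening on its estimate makes the usual
  tests uniformly valid. Without screening, likelihood inference is
  uniformly valid if and only if no two vertices are joined by both a
  directed and a bi-directed path. In every other model the Wald region has
  worst-case coverage zero at all sample sizes. Even in everywhere
  identifiable models, the likelihood ratio test for one path coefficient
  can have size arbitrarily close to one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear structural equation models express each variable as a linear
function of other variables and a normal error. They are specified by a
path diagram, in which directed edges record the terms of the equations and
bi-directed edges record which errors may be correlated. In applications the
parameters are estimated by maximum likelihood, standard errors are taken
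from the Fisher-information, and the diagram is assessed by a chi-square
test \citep{bollen}.

For bow-free acyclic path diagrams (BAPs), \citet{der} introduced Residual
Iterative Conditional Fitting (RICF). This algorithm increases the
likelihood by least squares steps, and its accumulation points solve the
likelihood equations. We take up the two questions that remain once such a
solution is at hand. Is it the maximum likelihood estimate (MLE), and can
the inferences based on it be trusted?

\subsection{A Motivating Example}
\label{sec:example}

Suppose that a risk marker $Y_1$ is measured, a dose $Y_2$ is assigned that
follows the marker up to a random perturbation, and an outcome $Y_3$ is
recorded. Unmeasured health status affects both marker and outcome. The path
diagram has the edges $1\to2\to3$ and $1\bi3$; it is the second phase of the
trial in \citet[\S1.1]{der}. The model is saturated and everywhere
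identifiable, and the MLE has a closed form. For instance, the error
variance of the outcome is estimated from $N$ observations by
\[
\hat\omega_{33}=\mathrm{RSS}/N+\hat a^2s_{11},
\]
where $\mathrm{RSS}$ and $\hat a$ are the residual sum of squares and the
coefficient of $Y_1$ in the regression of $Y_3$ on $(Y_1,Y_2)$, and $s_{11}$
is the empirical variance of $Y_1$.

Let $Y_1=\xi_1$, $Y_2=Y_1+\tau\xi_2$ and $Y_3=\xi_3$ for independent standard
normal $\xi_j$. For each fixed $\tau>0$, the limit law of
$\sqrt N(\hat\omega_{33}-1)$ is $\mathcal N(0,2)$. However,
$\hat a=\hat\alpha_1-\hat\alpha_2/\tau$, where $\hat\alpha$ is the coefficient
vector in the regression of $\xi_3$ on $(\xi_1,\xi_2)$. Hence, if
$\tau^2=\lambda/\sqrt N$, then
\begin{equation}
  \label{eq:example}
  \sqrt N(\hat\omega_{33}-1)\;\longrightarrow_d\;\sqrt2\,Z_1+Z_2^2/\lambda
\end{equation}
with $Z_1,Z_2$ independent standard normal. No sample size is large enough
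for all designs, although the model has no singularity. We will identify the
quantity that plays the role of $\tau^2$ in an arbitrary path diagram.

\subsection{Challenges in Likelihood Inference}
\label{sec:challenges}

Three difficulties arise when errors are correlated.
\begin{enumerate}
\item The likelihood function can be multimodal \citep{dr04}, and RICF can
  diverge \citep{der}. \citet{zur} give large-sample guarantees of global
  optimality for models that are linear in the covariance matrix. Directed
  edges destroy this linearity.
\item Identifiability is a qualitative property. BAP models are almost
  everywhere identifiable \citep{bp}, ancestral graph models are everywhere
  identifiable \citep{rs}, and \citet{dfs} characterize all everywhere
  identifiable models. These results leave open whether a distant parameter
  point may fit almost as well as a given one. \citet{slg} bound the
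  sensitivity of parameter recovery in BAPs under conditions on the
  parameters.
\item Large-sample theory is usually pointwise, both for the MLE and for
  closed-form alternatives \citep{msd}. It can fail at singularities
  \citep{drton09} and near points of non-identifiability
  \citep{gh,dufour}. For instrumental variables, the first-stage
  $F$-statistic warns of such failure \citep{ss}. General finite-sample
  results require global information, such as a bound on the curvature of
  the model \citep{am} or a global identification condition
  \citep{spokoiny}.
\end{enumerate}
In each case the obstacle is that a fitted model supplies local information,
whereas the conclusion concerns the whole parameter space.

\subsection{New Contribution}
\label{sec:contribution}

We show that in acyclic models local information suffices. The {\em margin}
$\gamma$ of a parameter point is one minus the largest canonical correlation
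between the scores for the path coefficients and those for the error
covariances, taken over the initial segments of a topological order. Our key
result, proved in Section~\ref{sec:margin}, states that the linearization at
a point describes {\em all} parameter points whose distribution lies within
distance $\gamma/12$. The constant depends neither on the diagram nor on the
number of variables.

In Section~\ref{sec:global} we deduce a certificate of global optimality and
give an algorithm that finds the global maximum. When the model holds, the
algorithm succeeds with high probability once $N\gamma^2$ is a large multiple
of the squared number of variables. In Section~\ref{sec:inference} we show
that $N\gamma^2$ also governs the accuracy of likelihood inference, and that
its estimate can be used as a diagnostic. We then determine the diagrams for
which no diagnostic is needed. They are exactly those with block-diagonal
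Fisher-information, and our description of this class corrects a proposition
of \citet{der}. Section~\ref{sec:discussion} discusses the limits of the
results.

\section{Path Diagrams and the Margin}
\label{sec:margin}

Let $G$ be an acyclic path diagram on the vertices $1,\dots,p$, numbered so
that $j\to i$ implies $j<i$. A pair of vertices may be joined by both a
directed and a bi-directed edge; if no pair is, then $G$ is a BAP. The
diagram is {\em ancestral} if no directed path joins the endpoints of a
bi-directed edge. The connected components of the bi-directed part of $G$
are its {\em districts}. We write $G_i$ for the subgraph induced by
$\{1,\dots,i\}$ and $A_{[i]}$ for the leading $i\times i$ block of a
matrix $A$.

\subsection{Models and Standardized Coordinates}

The parameter space $\Theta$ consists of the pairs $\theta=(B,\Omega)$ in
which $B=(\beta_{ij})$ has $\beta_{ij}=0$ unless $j\to i$, and
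$\Omega=(\omega_{ij})$ is positive definite with $\omega_{ij}=0$ unless $i=j$
or $i\bi j$. It is an open subset of a vector space of dimension $d$, whose
elements we call {\em directions}. The equations $Y=BY+\veps$ with
$\veps\sim\mathcal N(0,\Omega)$ give $Y$ the covariance matrix
\[
\Sigma=\Phi(\theta)=(I-B)^{-1}\Omega(I-B)^{-t}.
\]
The model is {\em everywhere identifiable} if $\Phi$ is injective. Primes and
other decorations carry over, so that $\Sigma'=\Phi(\theta')$.

Let $\ip{\cdot}{\cdot}$ be the trace inner product and $\|\cdot\|$ the
Frobenius norm, and put $\|A\|_\Sigma=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|$. If
$\Sigma'\succeq c\,\Sigma$ with $c>0$, then $\|A\|_{\Sigma'}\le\|A\|_\Sigma/c$.
In particular, for $r=\|\Sigma'-\Sigma\|_\Sigma$,
\begin{equation}
  \label{eq:norms}
  (1-r)\|A\|_{\Sigma'}\le\|A\|_\Sigma\le(1+r)\|A\|_{\Sigma'}.
\end{equation}
Unless stated otherwise, $O(x)$ denotes a term whose norm is at most an
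absolute constant times $x$.

Fix $\theta\in\Theta$, let $L$ be the lower triangular Cholesky factor of
$\Omega$, and put $T=(I-B)^{-1}L$, so that $\Sigma=TT^t$. To a direction
$h=(\dot B,\dot\Omega)$ we associate
\[
\Delta=L^{-1}\dot B\,T,\qquad E=L^{-1}\dot\Omega L^{-t},\qquad
J=J_\theta(h)=\Delta+\Delta^t+E.
\]
The matrix $\Delta$ is strictly lower triangular, whence
$\|\Delta+\Delta^t\|^2=2\|\Delta\|^2$. If $\theta'=\theta+h\in\Theta$, then
$I-B'=L(I-\Delta)T^{-1}$. Therefore $R=T^{-1}\Sigma'T^{-t}-I$, whose norm is
$r=\|\Sigma'-\Sigma\|_\Sigma$, satisfies
\begin{equation}
  \label{eq:exact}
  (I-\Delta)(I+R)(I-\Delta)^t=I+E,
\end{equation}
or equivalently,
\begin{equation}
  \label{eq:exact2}
  J=R-\Delta R-R\Delta^t+\Delta(I+R)\Delta^t.
\end{equation}
Thus $J$ is the linearization of $R$, and the Fisher-information is given by
$h^t\FI(\theta)h=\frac12\|J_\theta(h)\|^2$.

Since $L$ and $T$ are lower triangular, the leading $i\times i$ blocks of
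$\Delta$, $E$, $J$ and $R$ are the corresponding matrices for the diagram
$G_i$. Moreover, $L_{[i]}^{-1}$ maps the last unit vector $e_i$ to a multiple
of itself. This gives an observation that we use repeatedly:
\begin{equation}
  \label{eq:free}
  \text{by changing $\dot\omega_{ii}$, one can add any multiple of
    $e_ie_i^t$ to $E_{[i]}$.}
\end{equation}

\subsection{The Margin and Global Stability}

\begin{definition}
  The {\em margin} $\gamma(\theta)$ is the largest $\gamma\in[0,1]$ such that
  \begin{equation}
    \label{eq:margin}
    \|J_{[i]}\|^2\ge\gamma\,\big(2\|\Delta_{[i]}\|^2+\|E_{[i]}\|^2\big)
  \end{equation}
  for all directions $h$ and all $i\le p$.
\end{definition}

Equivalently, $\gamma=1-\max_i\rho_i$, where $\rho_i$ is the largest canonical
correlation between the scores for $B$ and for $\Omega$ in the model of
$G_i$, with $\rho_i=0$ if $G_i$ has no directed edge. The margin is thus
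obtained from $p$ eigenvalue problems. It is unaffected by rescaling the
variables.

\begin{example}
  \label{ex:margin}
  In the diagram of \S\ref{sec:example}, $\Delta$ ranges over the span of
  $e_2e_1^t$ and $e_3(T_{21},T_{22},0)$, and $E$ ranges over the symmetric
  matrices with $E_{12}=E_{23}=0$. Hence $\gamma$ is one minus the absolute
  correlation between marker and dose. For the parameters considered there,
  $\gamma\sim\tau^2/2$ as $\tau\to0$.
\end{example}

In the next theorem, $\theta'$ is not assumed to be close to $\theta$. The
proof is a quantitative version of the stepwise inversion used by \citet{bp}
and \citet{dfs}. At each step we bound the whole leading block afresh, which
prevents errors from accumulating.

\begin{theorem}
  \label{thm:stable}
  Let $\theta\in\Theta$ have margin $\gamma>0$. If $\theta'=\theta+h\in\Theta$
  satisfies $r=\|\Sigma'-\Sigma\|_\Sigma\le\gamma/12$, then
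  \[
  \|\Delta\|\le\frac r{\sqrt\gamma},\qquad
  \|E\|\le\frac{4r}{3\sqrt\gamma},\qquad
  \|J-R\|\le\frac{4r^2}\gamma.
  \]
\end{theorem}
\begin{proof}
  We show by induction that $a_i=\|\Delta_{[i]}\|\le r/\sqrt\gamma$. Clearly
  $a_1=0$. Let $i\ge2$ and write $\Delta_{[i]}=\Delta_0+\Delta_1$, where
  $\Delta_1$ retains the last row and $\Delta_0$ the other rows. Then
  $\|\Delta_0\|=a_{i-1}$. Put $M=I+R_{[i]}$, which has operator norm at most
  $1+r$. By \eqref{eq:exact2},
  \[
  J_{[i]}-\Delta_1M\Delta_1^t
  =R_{[i]}-\Delta_{[i]}R_{[i]}-R_{[i]}\Delta_{[i]}^t
  +\Delta_0M\Delta_{[i]}^t+\Delta_1M\Delta_0^t.
  \]
  The matrix $\Delta_1M\Delta_1^t$ is a multiple of $e_ie_i^t$. By
  \eqref{eq:free}, the left side is the block $J_{[i]}$ of another direction
  with the same $\Delta$. Applying \eqref{eq:margin} to that direction gives
  \[
  \sqrt{2\gamma}\,a_i\le r+\big(2r+2(1+r)a_{i-1}\big)a_i
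  \le r+\tfrac{25}{72}\sqrt\gamma\,a_i,
  \]
  because $r$ and $a_{i-1}$ are at most $\sqrt\gamma/12$. Since
  $\sqrt2-25/72>1$, the induction is complete.

  Now \eqref{eq:exact2} yields $\|J-R\|\le2ra_p+(1+r)a_p^2\le4r^2/\gamma$.
  Hence $\|J\|\le4r/3$, and the bound on $E$ follows from \eqref{eq:margin}.
\end{proof}

The following two results are proved in Appendix~\ref{sec:proofs}.

\begin{lemma}
  \label{lem:perturb}
  Suppose that $r\le\gamma/40$ in Theorem~\ref{thm:stable}. Then
  $\gamma(\theta')\ge2\gamma/3$. For every direction $g$, the derivative
  $\dot R$ of $T^{-1}\Phi(\theta'+ug)T^{-t}$ at $u=0$ satisfies
  \[
  \|\dot R-J_\theta(g)\|=O(r/\gamma)\,\|J_\theta(g)\|,
  \]
  and $g^t\FI(\theta')g=(1+O(r/\gamma))\,g^t\FI(\theta)g$.
\end{lemma}

\begin{proposition}
  \label{prop:positive}
  The margin is positive on all of $\Theta$ if and only if the model is
  everywhere identifiable. If $G$ is a BAP, it is positive almost everywhere.
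  If $G$ is ancestral, then $\gamma(\theta)\ge1/(8\kappa)$, where $\kappa$ is
  the condition number of the correlation matrix of the errors.
\end{proposition}

\section{Global Maximization of the Likelihood}
\label{sec:global}

Let $S=(s_{ij})$ be the empirical covariance matrix of $N\ge p$ observations
with known mean zero, and assume that $S$ is positive definite. Up to a
constant, the log-likelihood is
$\ell(\theta)=-\frac N2\{\log\det\Sigma+\tr(\Sigma^{-1}S)\}$. Put
\[
W=T^{-1}ST^{-t}-I,\qquad w=w(\theta)=\|W\|=\|S-\Sigma\|_\Sigma.
\]
We call $w(\theta)$ the {\em misfit} of $\theta$. The results of this section
are deterministic and do not assume that the model is correct.

\subsection{A Certificate of Global Optimality}

For a second point $\theta'$, let $Q=I-(I+R)^{-1}$ and $q=\|Q\|$. Then
\begin{equation}
  \label{eq:lik}
  \tfrac2N\{\ell(\theta')-\ell(\theta)\}=\ip WQ-\psi(Q),\qquad
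  \psi(Q)=-\log\det(I-Q)-\tr Q.
\end{equation}
In particular, the likelihood equations at $\theta$ state that
$\ip W{J_\theta(h)}=0$ for all $h$. Each eigenvalue $x$ of $Q$ contributes
$\int_0^xu(1-u)^{-1}du\ge x^2/(2+2|x|)$ to $\psi(Q)$, so
$\psi(Q)\ge q^2/(2+2q)$. Since $R=Q(I-Q)^{-1}$, it follows for $w<1/4$ that
\begin{equation}
  \label{eq:local}
  \ell(\theta')\ge\ell(\theta)\quad\Longrightarrow\quad
  q\le\frac{2w}{1-2w},\qquad r\le\frac q{1-q}\le\frac{2w}{1-4w}.
\end{equation}

\begin{definition}
  A point $\theta\in\Theta$ is {\em certified} if $\gamma(\theta)>0$ and
  $w(\theta)\le\gamma(\theta)/150$.
\end{definition}

\begin{theorem}
  \label{thm:certificate}
  Let $G$ be an acyclic path diagram.
  \begin{enumerate}
  \item If $\theta$ solves the likelihood equations, $\gamma(\theta)>0$ and
    $w(\theta)\le\gamma(\theta)/30$, then $\theta$ is the unique global
    maximizer of $\ell$.
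  \item If $\theta$ is certified, then the MLE $\hat\theta$ exists and is
    unique. The set $\{\theta':\ell(\theta')\ge\ell(\theta)\}$ is compact and
    contains no other solution of the likelihood equations. If $G$ is a BAP,
    then RICF started at $\theta$ converges to $\hat\theta$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) Let $\ell(\theta')\ge\ell(\theta)$. By \eqref{eq:local}, $q\le1/14$,
  $r\le14q/13$ and $r\le\gamma/13$. As $R-Q=RQ$, Theorem~\ref{thm:stable}
  gives $\|Q-J\|\le rq+4r^2/\gamma\le6q^2/\gamma$. Using $\ip WJ=0$, we obtain
  \[
  0\le\ip W{Q-J}-\psi(Q)\le\tfrac15q^2-\tfrac7{15}q^2.
  \]
  Thus $q=r=0$, and $\theta'=\theta$ by Theorem~\ref{thm:stable}.

  (ii) Every $\theta'$ in the stated set has $r\le\gamma/73$, by
  \eqref{eq:local}. By Theorem~\ref{thm:stable}, the set is a closed subset
  of $\{\theta+h:\|\Delta\|\le1,\ \|E\|\le1/2\}$, which is a compact subset of
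  $\Theta$. Hence it contains a global maximizer. Each of its points has
  $\gamma(\theta')\ge2\gamma/3$, by Lemma~\ref{lem:perturb}, and so
  \eqref{eq:norms} gives
  \begin{equation}
    \label{eq:newmisfit}
    w(\theta')\le\frac{w+r}{1-r}\le\frac\gamma{48}\le\frac{\gamma(\theta')}{30}.
  \end{equation}
  By (i), any solution of the likelihood equations in the set is the unique
  global maximizer. Finally, for a BAP and positive definite $S$, RICF never
  decreases $\ell$ and all its accumulation points solve the likelihood
  equations \citep[\S4.1]{der}. Its iterates stay in the compact set, and
  their only possible accumulation point is $\hat\theta$.
\end{proof}

The next lemma locates the maximizer. For an affine subspace $H$ containing
$\theta$, let $\Pi_H$ be the orthogonal projection onto $J_\theta(H-\theta)$.
We write $\Pi$ when $H$ is the whole space.

\begin{lemma}
  \label{lem:expand}
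  Let $\theta\in H$ be certified. Then $\ell$ attains its maximum over
  $H\cap\Theta$. For any maximizer $\hat\theta_H$, the matrix
  $J=J_\theta(\hat\theta_H-\theta)$ satisfies $\|J\|=O(w)$ and
  \[
  \|J-\Pi_HW\|=O(w/\gamma)\|J\|,\qquad
  \tfrac2N\{\ell(\hat\theta_H)-\ell(\theta)\}
  =\tfrac12\|\Pi_HW\|^2+O(w^3/\gamma).
  \]
\end{lemma}
\begin{proof}
  Existence follows from Theorem~\ref{thm:certificate}(ii). Take
  $\theta'=\hat\theta_H$. Then $r\le3w$, $r\le\gamma/73$ and
  $\|J-R\|\le4r^2/\gamma\le r/3$, so $r$ and $\|J\|$ are of the same order.
  For $g\in H-\theta$, stationarity at $\hat\theta_H$ reads
  \[
  \ip{(I+R)^{-1}(W-R)(I+R)^{-1}}{\dot R}=0.
  \]
  By Lemma~\ref{lem:perturb},
  $\ip{W-R}{J_\theta(g)}=O(rw/\gamma)\|J_\theta(g)\|$, that is,
  $\Pi_H(W-R)=O(rw/\gamma)$. Since $J=\Pi_HJ=\Pi_HR+O(r^2/\gamma)$, the first
  formula follows. For the second, insert $Q=\Pi_HW+O(w^2/\gamma)$ and
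  $\psi(Q)=\frac12q^2+O(q^3)$ in \eqref{eq:lik}.
\end{proof}

\subsection{The Algorithm}

It remains to find a certified point. A {\em scoring step} replaces $\theta$
by $\theta+h$, where $h$ solves the linear least squares problem of
minimizing $\|W-J_\theta(h)\|$. This is the classical Fisher scoring update.
We introduce the variables one at a time. Each new variable is first masked
by independent noise, which keeps the model intact because the variable has
no children so far. The noise is then removed in stages, in the manner of
path-following methods in convex optimization \citep{nn}.

The algorithm has a tolerance $\delta\in(0,1]$ and performs the following
steps for $i=1,\dots,p$. Every scoring step refers to the diagram $G_i$ and
the data matrix $S_{[i]}+\nu e_ie_i^t$, for the current noise level $\nu$.
\begin{enumerate}
\item[1.] Set $\nu=s_{ii}/\delta^2$. Extend the current point to $G_i$ by
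  setting $\omega_{ii}=s_{ii}+\nu$ and all other new parameters to zero. Take
  one scoring step.
\item[2.] While $\nu>1/(S_{[i]}^{-1})_{ii}$, subtract $\nu/2$ from
  $\omega_{ii}$, halve $\nu$, and take one scoring step.
\item[3.] Subtract $\nu$ from $\omega_{ii}$, set $\nu=0$, and take one scoring
  step.
\end{enumerate}

\begin{theorem}
  \label{thm:algorithm}
  There is an absolute constant $c>0$ with the following property. Let $G$
  be an acyclic path diagram, and suppose that some $\theta^*\in\Theta$
  satisfies $\max\{w(\theta^*),\delta\}\le c\,\gamma(\theta^*)$. Then all steps
  of the algorithm are well defined, and it returns a certified point after
  at most
  \[
  3p+2p\log_2(1/\delta)+\log_2\big(s_{11}\cdots s_{pp}/\det S\big)
  \]
  scoring steps. Every further scoring step at least halves the distance to
  the unique MLE $\hat\theta$, measured in the norm given by
  $\FI(\hat\theta)$.
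\end{theorem}
\begin{proof}
  Put $\gamma^*=\gamma(\theta^*)$ and $\epsilon=c\gamma^*$. We take $c$ small
  enough for the finitely many inequalities below.

  {\em Every intermediate problem has a point with misfit at most $\epsilon$
  and margin at least $\gamma^*$.} Restrict $\theta^*$ to $G_i$ and add $\nu$
  to $\omega^*_{ii}$. The resulting covariance matrix is
  $\Sigma^*_{[i]}+\nu e_ie_i^t\succeq\Sigma^*_{[i]}$, so the misfit is at most
  $\|S_{[i]}-\Sigma^*_{[i]}\|_{\Sigma^*_{[i]}}\le\epsilon$. Adding $\nu$
  replaces $L$ and $T$ by $LM^{-1}$ and $TM^{-1}$, where
  $M=\mathrm{diag}(1,\dots,1,\mu)$ for some $\mu\in(0,1]$. As the last column
  of $\Delta$ vanishes, $\Delta$ and $E$ become $M\Delta M$ and $MEM$.
  Consequently, $\|J\|^2-\gamma^*(2\|\Delta\|^2+\|E\|^2)$ becomes
  \[
  A_0+\mu^2A_1+\mu^4(1-\gamma^*)E_{ii}^2,
  \]
  with $A_0$ and $A_1$ free of $\mu$. Inequality \eqref{eq:margin} for the
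  block $i-1$ gives $A_0\ge0$. For the block $i$, together with
  \eqref{eq:free}, it gives $A_0+A_1\ge0$. The displayed expression is
  therefore nonnegative. Smaller blocks are unchanged, which proves the
  claim.

  {\em A scoring step reduces a misfit of at most $5\epsilon$ to at most
  $2\epsilon$.} Let $\theta$ be the current point and $\theta'$ the point just
  constructed. By \eqref{eq:norms}, $\Sigma'-\Sigma$ is $O(\epsilon)$ in both
  $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\Sigma'}$. Lemma~\ref{lem:perturb},
  applied at $\theta'$, gives $\gamma(\theta)\ge2\gamma^*/3$, so the least
  squares solution $h$ is unique. Theorem~\ref{thm:stable}, applied at
  $\theta$, gives
  \[
  \|W-\Pi W\|\le\|W-R\|+\|R-J_\theta(\theta'-\theta)\|
  \le\epsilon+O(\epsilon^2/\gamma^*).
  \]
  Since $J_\theta(h)=\Pi W$, the matrices $\Delta$ and $E$ of $h$ are
  $O(\epsilon/\sqrt{\gamma^*})$. Hence $\theta+h\in\Theta$, and by
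  \eqref{eq:exact} its matrix $R$ equals $\Pi W+O(\epsilon^2/\gamma^*)$. By
  \eqref{eq:norms}, the new misfit is at most $(1+O(c))\epsilon\le2\epsilon$.

  {\em Each scoring step starts from a misfit of at most $5\epsilon$.} We
  argue by induction; the very first misfit is zero. After the extension in
  step~1, the squared misfit is at most
  $4\epsilon^2+2(1+2\epsilon)s_{ii}/(s_{ii}+\nu)\le25\epsilon^2$. In steps~2
  and~3, the difference between data matrix and fitted matrix is unchanged,
  and the new data matrix dominates half the old one. In step~3 this holds
  because $\nu e_ie_i^t\preceq S_{[i]}$. By \eqref{eq:norms}, the fitted
  matrix stays positive definite, hence so does $\Omega$, and the misfit is
  at most $4\epsilon/(1-6\epsilon)\le5\epsilon$.

  The output and all later scoring iterates thus have misfit at most
  $2\epsilon$ and margin at least $2\gamma^*/3$, so they are certified. The
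  step count follows from $\prod_i(S_{[i]}^{-1})_{ii}=1/\det S$. By
  Lemma~\ref{lem:expand}, a scoring step from such an iterate $\theta$
  satisfies
  $\|J_\theta(\hat\theta-\theta-h)\|=O(c)\|J_\theta(\hat\theta-\theta)\|$. By
  Lemma~\ref{lem:perturb}, the norms given by $\FI(\theta)$ and
  $\FI(\hat\theta)$ agree up to a factor $1+O(c)$. This proves the last
  assertion.
\end{proof}

\begin{remark}
  The point $\theta^*$ need not be known. One may try $\delta=1/2,1/4,\dots$
  and stop when the output is certified. If the data are drawn from
  $\theta^*$, then $\Ew[w(\theta^*)^2]=p(p+1)/N$. The condition on the misfit
  then fails with probability at most $p(p+1)/(c^2N\gamma(\theta^*)^2)$.
\end{remark}

\section{Likelihood Inference}
\label{sec:inference}

Now let the sample be drawn from $\theta\in\Theta$. Let $\hat\theta$ be an
estimator that maximizes $\ell$ whenever a maximizer exists, and otherwise
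comes within $1$ of the supremum. For an affine hypothesis $H$ of
codimension $k$, the likelihood ratio and Wald statistics are
\[
\LR_H=2\Big\{\sup_\Theta\ell-\sup_{H\cap\Theta}\ell\Big\},\qquad
\mathrm{Wald}_H=N\min_{\theta_0\in H}
(\hat\theta-\theta_0)^t\FI(\hat\theta)(\hat\theta-\theta_0).
\]
The {\em deviance} is the likelihood ratio statistic for the model against
all centered normal distributions; it has $k=p(p+1)/2-d$ nominal degrees of
freedom. In each case we assume $k\ge1$.

\subsection{Uniform Approximations}

\begin{theorem}
  \label{thm:wilks}
  For each $p$ there is a constant $C_p$ such that, for every acyclic path
  diagram on $p$ vertices, every $\theta$ with $\gamma(\theta)>0$, every
  affine $H\ni\theta$ and every $N\ge p$,
  \[
  \sup_x\big|P_\theta(\Lambda\le x)-P(\chi^2_k\le x)\big|
  \le C_p\,\big(N\gamma(\theta)^2\big)^{-1/5}.
  \]
  Here $\Lambda$ is any one of $\LR_H$, $\mathrm{Wald}_H$ and the deviance.
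\end{theorem}
\begin{proof}
  Put $Z=\sqrt{N/2}\,W$ and $n=\gamma\sqrt N$. We may assume that $n$ exceeds
  any given absolute constant. Then $\theta$ is certified on the event
  $\|Z\|\le n^{1/15}$, and Lemma~\ref{lem:expand} gives
  \begin{equation}
    \label{eq:mle}
    \sqrt{N/2}\;J_\theta(\hat\theta-\theta)=\Pi Z+O(\|Z\|^2/n).
  \end{equation}
  On the same event,
  \[
  \Lambda=\|PZ\|^2+O(\|Z\|^3/n)=\|PZ\|^2+O(n^{-4/5})
  \]
  for a nonrandom orthogonal projection $P$ of rank $k$. For $\LR_H$ this
  follows from Lemma~\ref{lem:expand}, with $P=\Pi-\Pi_H$. For
  $\mathrm{Wald}_H$ it follows, with the same $P$, from \eqref{eq:mle} and the
  last claim of Lemma~\ref{lem:perturb}. For the deviance, $P=I-\Pi$, because
  twice the log-likelihood gain of $S$ over $\Sigma$ is
  $N\{\tr W-\log\det(I+W)\}=\|Z\|^2+O(Nw^3)$.

  In the Euclidean space of symmetric matrices, $\sqrt NZ$ is a sum of $N$
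  independent copies of a centered vector with identity covariance, whose
  law depends only on $p$ and has all moments. Hence $\Ew\|Z\|^6$ is bounded
  in terms of $p$, and the event above fails with probability at most
  $C_p'n^{-2/5}$. By the Berry--Esseen theorem for convex sets
  \citep{bentkus}, the law of $Z$ and the standard normal law differ on such
  sets by at most $C_p'N^{-1/2}$. The sets $\{z:\|Pz\|^2\le x\}$ are convex.
  Finally, $\chi^2_k$ falls in an interval of length $\eta$ with probability
  $O(\sqrt\eta)$. Combining these bounds proves the claim.
\end{proof}

The exponent $1/5$ is chosen for convenience, but $N\gamma^2$ is the right
scale. In \eqref{eq:example} we have $N\gamma^2\to\lambda^2/4$, by
Example~\ref{ex:margin}, and the limit is not normal for any $\lambda$. In
particular, the order of the remainder in \eqref{eq:mle} is attained.

The true margin is unknown, and an estimate of it might be thought
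unreliable exactly when it is needed. Because Theorem~\ref{thm:stable} is
global, this does not happen.

\begin{corollary}
  \label{cor:screen}
  Let $G$ be any acyclic path diagram and let $m_N\to\infty$. Let $A_N$ be the
  event that $\hat\theta$ is certified and $N\gamma(\hat\theta)^2\ge m_N$. For
  each statistic $\Lambda$ in Theorem~\ref{thm:wilks},
  \[
  \limsup_{N\to\infty}\;\sup_{\theta\in\Theta}\,\sup_{H\ni\theta}\,
  P_\theta\big(A_N\text{ and }\Lambda>\chi^2_{k,1-\alpha}\big)\le\alpha.
  \]
  Moreover, $P_\theta(A_N)\to1$ uniformly over the points with
  $N\gamma(\theta)^2\ge3m_N$.
\end{corollary}
\begin{proof}
  The event $w(\theta)\le\sqrt{m_N/N}/1000$ has probability tending to one,
  uniformly in $\theta$. If it occurs together with $A_N$, then
  \eqref{eq:norms} gives
  \[
  \|\Sigma-\hat\Sigma\|_{\hat\Sigma}
  \le\frac{w(\hat\theta)+w(\theta)}{1-w(\theta)}\le\frac{\gamma(\hat\theta)}{40}.
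  \]
  Lemma~\ref{lem:perturb}, applied at $\hat\theta$, then shows that
  $N\gamma(\theta)^2\ge4m_N/9$. Thus $P_\theta(A_N)\to0$ uniformly over the
  points that violate this inequality, and Theorem~\ref{thm:wilks} covers all
  others. If $N\gamma(\theta)^2\ge3m_N$, then on the same event $\theta$ is
  certified, $\gamma(\hat\theta)\ge2\gamma(\theta)/3$, and
  $w(\hat\theta)\le4w(\theta)$ by \eqref{eq:local} and \eqref{eq:newmisfit}.
  Hence $A_N$ occurs.
\end{proof}

With $m_N=o(N)$, the screen is asymptotically inactive at each fixed point of
positive margin. It protects against singularities and weak instruments
without any knowledge of where they are.

\subsection{Path Diagrams with Uniformly Valid Inference}

The {\em Wald region} of radius $x$ is
$\{\theta:N(\hat\theta-\theta)^t\FI(\hat\theta)(\hat\theta-\theta)\le x\}$.

\begin{theorem}
  \label{thm:dichotomy}
  For an acyclic path diagram $G$ and $\alpha\in(0,1)$, the following
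  statements are equivalent:
  \begin{enumerate}
  \item No directed path joins two distinct vertices of the same district.
  \item The Fisher-information is block-diagonal with respect to $B$ and
    $\Omega$ at every $\theta\in\Theta$.
  \item The margin is bounded away from zero on $\Theta$.
  \item For every nonempty set of parameters, the likelihood ratio statistic
    for their true values converges in law to its nominal chi-square
    distribution, uniformly over $\Theta$.
  \item The coverage probability of the Wald region of radius
    $\chi^2_{d,1-\alpha}$ converges to $1-\alpha$, uniformly over $\Theta$.
  \end{enumerate}
  If they hold, then $\gamma\equiv1$. If they fail, then for every $N\ge p$ and
  every radius, the infimum over $\Theta$ of the coverage probability of the
  Wald region is zero.
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. Under (i), the hypotheses on the
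misfit in Section~\ref{sec:global} reduce to absolute bounds.

\begin{remark}
  \citet[\S3.2]{der} state that a BAP has property (ii) if and only if it is
  a bi-directed chain graph, which means that its districts can be ordered so
  that every directed edge points to a later district. Such graphs satisfy
  (i), but the converse fails. The BAP with edges $1\to3$, $2\to4$, $1\bi4$
  and $2\bi3$ satisfies (i), although directed edges run both ways between
  its two districts.
\end{remark}

Everywhere identifiable BAP models are curved exponential families, so their
likelihood ratio statistics have chi-square limits at each fixed parameter
\citep[\S2.2]{der}. Our last result, also proved in
Appendix~\ref{sec:proofs}, shows that this gives no control of the size of
the two most common tests.

\begin{theorem}
  \label{thm:size}
  Let $k\ge1$.
  \begin{enumerate}
  \item There is an everywhere identifiable BAP model on $p=2k+2$ variables in
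    which the likelihood ratio statistic $\Lambda$ for the vanishing of a
    single path coefficient satisfies
    $\sup P_\theta(\Lambda>x)\ge P(\chi^2_k>x)$.
  \item There is an ancestral graph model on $p=5k+1$ variables whose deviance
    $\Lambda$ has $3k$ nominal degrees of freedom and satisfies
    $\sup P_\theta(\Lambda>x)\ge P(\chi^2_{k(k+1)}>x)$.
  \end{enumerate}
  The suprema are over the null hypothesis, and the bounds hold for all $x$
  and all $N\ge p$.
\end{theorem}

For example, with $22$ variables, a nominal $5\%$ test for the absence of a
direct effect can have size above $95\%$ at every sample size.

\section{Discussion}
\label{sec:discussion}

The margin links the computational and the inferential difficulties of
recursive linear models. When it is large compared with the misfit, the MLE
exists, is unique, and can be found and verified by least squares and
eigenvalue computations. When it is large compared with $N^{-1/2}$, the usual
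tests and confidence regions are accurate. Both conditions can be checked at
the fitted point. The reason is that the equations for the last variable are
linear in its own parameters, except for one quadratic term that its error
variance absorbs.

The results have limits. The numerical constants are conservative, and
practical thresholds would need to be calibrated. Nothing is claimed about
the global maximum when the model fits badly. The margin depends on the
topological order, and one may use whichever order makes it largest. For
diagrams with bows it can vanish identically even though later variables
help to identify earlier equations. Finally, Theorem~\ref{thm:dichotomy}
concerns inference about the parameters. We have not determined the diagrams
for which the deviance alone is uniformly chi-square. That class is larger,
since it depends only on the set of covariance matrices, but by
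Theorem~\ref{thm:size} it does not contain all ancestral graphs.

\begin{appendix}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
  Let $(\Delta,E)$ belong to $\theta'-\theta$, and put $a=\|\Delta\|$ and
  $b=\|E\|$. By Theorem~\ref{thm:stable}, both are $O(r/\sqrt\gamma)$, with
  $a\le\sqrt\gamma/40$ and $b\le\sqrt\gamma/30$. The matrix
  $A=(I-\Delta)^{-1}(I+E)$ satisfies $\|A-I\|\le\eta:=(a+b)/(1-a)$. Let $(D,F)$
  be the pair associated with $g$ at $\theta$, and put $K=DA+A^tD^t+F$. Then
  \[
  \|K-J_\theta(g)\|\le2\eta\|D\|=O(r/\gamma)\|J_\theta(g)\|.
  \]
  Differentiating \eqref{eq:exact} gives
  $\dot R=(I-\Delta)^{-1}K(I-\Delta)^{-t}$, which proves the bound on
  $\dot R$. The claim about $\FI(\theta')$ follows from \eqref{eq:norms} and
  $g^t\FI(\theta')g=\frac12\|\dot R\|_{I+R}^2$.

  Let $U$ be the Cholesky factor of $I+E$. Then $L'=LU$ and
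  $T'=T(I-\Delta)^{-1}U$. The pair associated with $g$ at $\theta'$ is therefore
  $D'=U^{-1}D(I-\Delta)^{-1}U$ and $F'=U^{-1}FU^{-t}$, and
  $UJ_{\theta'}(g)U^t=K$. Put $n^2=2\|D\|^2+\|F\|^2$ and define $n'$ likewise.
  We obtain
  \[
  \|J_{\theta'}(g)\|\ge\frac{(\sqrt\gamma-\sqrt2\,\eta)\,n}{1+b},\qquad
  n'\le\frac n{(1-a)(1-b)}.
  \]
  The bounds on $a$ and $b$ now give $\|J_{\theta'}(g)\|\ge0.83\sqrt\gamma\,n'$.
  The same argument applies to every $G_i$, and $0.83^2>2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
  If the margin is positive everywhere, then $\Phi$ is injective by
  Theorem~\ref{thm:stable} with $r=0$. Conversely, let $\gamma(\theta)=0$. Take
  the smallest $i$ for which the model of $G_i$ has a direction $h\ne0$ with
  $J=0$, and work in that model. By minimality, $\Delta$ vanishes outside its
  last row, and $\Delta\ne0$. By \eqref{eq:free}, we may replace $E$ by
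  $E+\Delta\Delta^t=(I-\Delta)(I-\Delta)^t-I$. By \eqref{eq:exact}, this gives a
  second parameter point with the same covariance matrix. Both points extend
  to $G$ with zero coefficients and independent standard normal errors, so
  $\Phi$ is not injective.

  If $G$ is a BAP, then at $(B,\Omega)=(0,I)$ the matrices $\Delta+\Delta^t$
  and $E$ have disjoint supports, and $\gamma=1$. The determinant of the
  Fisher-information of each $G_i$ is thus a nonzero rational function, and it
  vanishes only on a null set.

  Let $G$ be ancestral, rescale so that all $\omega_{ii}=1$, and put
  $D=\dot B(I-B)^{-1}$. Then $\Delta=L^{-1}DL$ and
  $LJL^t=D\Omega+\Omega D^t+\dot\Omega$. If $D_{ij}\ne0$, then $j$ is a proper
  ancestor of $i$, and so $\dot\omega_{ij}=(\Omega D^t)_{ij}=0$. Hence
  \[
  \|DL\|^2=\ip D{D\Omega}=\ip{L^tDL}J\le\|L\|_{\mathrm{op}}\|DL\|\,\|J\|.
  \]
  It follows that $\|\Delta\|\le\sqrt\kappa\|J\|$ and
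  $\|E\|\le(1+\sqrt{2\kappa})\|J\|$, so
  $2\|\Delta\|^2+\|E\|^2\le8\kappa\|J\|^2$. Each $G_i$ is ancestral, and
  $\Omega_{[i]}$ has condition number at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
  The off-diagonal block of the Fisher-information is the bilinear form
  \begin{equation}
    \label{eq:cross}
    \ip\Delta E=\tr\big\{\dot B(I-B)^{-1}\dot\Omega\,\Omega^{-1}\big\}.
  \end{equation}
  The matrix $\dot\Omega\,\Omega^{-1}$ is block-diagonal with respect to the
  districts. Under (i), the corresponding diagonal blocks of
  $\dot B(I-B)^{-1}$ vanish, which gives (ii). As (i) is inherited by each
  $G_i$, it also gives $\gamma\equiv1$ and thus (iii). By
  Theorem~\ref{thm:wilks}, (iii) implies (iv) and (v). From now on we assume
  that (i) fails, and we disprove (ii), (v) and (iv).

  {\em A degenerating family.} Among the bi-directed paths whose endpoints are
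  joined by a directed path, choose a shortest one, say
  $u=v_0\bi v_1\bi\cdots\bi v_k=v$, with $u=u_0\to u_1\to\cdots\to u_m=v$. By
  minimality, no other pair among $v_0,\dots,v_k$ is joined by a directed
  path. In particular, the two paths share only their endpoints.

  For $\tau>0$, define $\theta_0\in\Theta$ as follows. The edges
  $u_{j-1}\to u_j$ with $0<j<m$ have coefficient one, and all other
  coefficients are zero. With $P_l=\veps_{v_1}+\dots+\veps_{v_l}$, the
  variables
  \[
  \veps_u,\quad P_1,\dots,P_{k-1},\quad P_k/\tau,\quad
  \veps_{u_1}/\tau,\dots,\veps_{u_{m-1}}/\tau
  \]
  and the errors off the two paths are independent and standard normal. Only
  errors at consecutive vertices $v_l$ can be correlated, as required. Replace
  the variables on the two paths by $X_0=Y_u$ and
  \[
  X_l=\sum_{j=1}^lY_{v_j}\ \ (0<l<k),\qquad
  X_k=\frac1\tau\sum_{j=1}^kY_{v_j},\qquad
  X_j'=\frac{Y_{u_j}-Y_{u_{j-1}}}\tau\ \ (0<j<m).
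  \]
  Under $\theta_0$, the transformed vector $X$ is standard normal. Let $b$
  denote the coefficient of $u_{m-1}\to v$. For the coordinate directions of
  $b$ and $\omega_{uv_1}$, the value of \eqref{eq:cross} at $\theta_0$ is
  $(\Omega^{-1})_{v_1v}=\tau^{-2}$. So (ii) fails.

  {\em Wald regions.} As in \citet{gh} and \citet{dufour}, we exhibit nearly
  indistinguishable points that the region cannot cover together. Let
  $\theta_z$ arise from $\theta_0$ by setting $b=z$ and replacing $\veps_{v_1}$
  by $\veps_{v_1}-z\veps_u$. Then $\theta_z=\theta_0+zh+z^2g$ for some
  direction $h$, where $g$ is the coordinate direction of $\omega_{v_1v_1}$.
  The change subtracts $zX_0$ from $X_1,\dots,X_{k-1}$ and adds $z\sum_jX'_j$
  to $X_k$. Thus the law of $X$ is continuous in $z$ and free of $\tau$. Fix
  $N\ge p$, a radius, an integer $n$ and $\eta>0$. We can choose $n$ distinct
  values of $z$, independently of $\tau$, for which the laws of the sample
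  under $\theta_z$ and $\theta_0$ are within $\eta$ in total variation.

  Let $a$ be the indicator vector of $\{v_1,\dots,v_k\}$, and let $f$ be the
  column of $(I-\hat B)^{-1}$ indexed by $v_1$. No directed path leads from
  $v_1$ to $v_2,\dots,v_k$, so $a^tf=1$. By the Cauchy--Schwarz inequality,
  \[
  \big(2g^t\FI(\hat\theta)g\big)^{1/2}=(\hat\Omega^{-1})_{v_1v_1}
  =f^t\hat\Sigma^{-1}f\ge1/(a^t\hat\Sigma a).
  \]
  Now $a^t\hat\Sigma a$ is $\tau^2$ times the fitted variance of $X_k$. Since
  $\ell(\hat\theta)\ge\ell(\theta_0)-1$, the fitted covariance matrix of $X$
  lies in a compact set that depends only on the empirical covariance matrix
  of $X$. Hence $g^t\FI(\hat\theta)g\to\infty$ in probability under $\theta_0$
  as $\tau\to0$.

  For any three of the chosen values, a second divided difference expresses
  $g$ as a linear combination of the three vectors $\theta_z-\hat\theta$, with
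  coefficients free of $\tau$. If the Wald region contains all three points,
  then $g^t\FI(\hat\theta)g$ is bounded by a constant. So, with
  $\theta_0$-probability tending to one, the region contains at most two of
  the $n$ points. One of them therefore has coverage probability at most
  $2/n+\eta+o(1)$. The infimum of the coverage is zero, and (v) fails.

  {\em Likelihood ratios.} In this part, constants may depend on $G$. Let
  $\tau=1/N$, and let $H$ fix all parameters at $\theta_0$ except $b$ and
  $\omega_{uv_1}=-s$. Positive definiteness of $\Omega$ is equivalent to
  $s^2(k-1+\tau^{-2})<1$, and implies $|s|<\tau$. Put $y=(b-s)/\tau$ and
  $z=s^2/\tau^2$. We express $R$ and $W$ in the coordinates $X$, which changes
  them only by an orthogonal conjugation. Up to symmetry, the nonzero entries
  of $R$ on $H$ are
  \begin{gather*}
    \Cov(X_k,X_0)=y,\qquad \Var(X_k)-1=y^2-z+(m-1)b^2,\\
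    \Cov(X_l,X_0)=-s,\qquad\Cov(X_k,X_l)=-bs/\tau,\qquad\Cov(X_k,X'_j)=b,
  \end{gather*}
  where $0<l<k$. For $|y|\le1$, the entries in the second line are $O(\tau)$.
  By \eqref{eq:local}, only points with $y,z=O_P(N^{-1/2})$ matter for the
  supremum of $\ell$ over $H$. At such points \eqref{eq:lik} equals
  \[
  2W_{k0}\,y-y^2-W_{kk}\,z-\tfrac12z^2+O_P(N^{-3/2}).
  \]
  All small $y$ and all small $z\ge0$ occur. Therefore
  \[
  \LR_{\{\theta_0\}}-\LR_H=NW_{k0}^2+\tfrac N2\min(W_{kk},0)^2+o_P(1),
  \]
  and the limit law of the right side has mean $3/2$. If (iv) held, the two
  statistics on the left would converge jointly along a subsequence, with
  marginal limits $\chi^2_d$ and $\chi^2_{d-2}$. The limit of their difference
  would then have mean $2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
  In both parts $\Lambda$ is the deviance of a null model. We construct null
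  distributions, indexed by $\tau>0$, under which the observed vector is an
  invertible linear function of a standard normal vector $\xi$. We regard this
  function as a change of variables, and let $\mathcal M_\tau$ be the set of
  covariance matrices of $\xi$ allowed by the null model.

  Suppose that every positive definite limit of matrices from
  $\mathcal M_\tau$, as $\tau\to0$, lies in a set $\mathcal M_0$. For a fixed
  sample of $\xi$, the matrices that fit at least as well as the identity form
  a compact set of positive definite matrices. Taking limits of approximate
  maximizers shows that $\liminf_{\tau\to0}\Lambda\ge\Lambda_0$, where
  $\Lambda_0$ is the deviance of $\mathcal M_0$. By Fatou's lemma,
  $\sup P_\theta(\Lambda>x)\ge P(\Lambda_0>x)$.

  (i) We use a multivariate form of the `napkin' diagram \citep{pm}. The
  variables are $U=(U_1,\dots,U_k)$, $X=(X_1,\dots,X_k)$, $M$ and $Y$. The $U_j$
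  are joined to one another, to $M$ and to $Y$ by bi-directed edges. Every
  other pair is joined by a directed edge, pointing forward in the listed
  order.

  Take any positive definite covariance matrix. The equations for the $X_j$
  are ordinary regressions, and their errors span the residuals of $X$ on $U$.
  Let $a_M$ and $a_Y$ be the coefficients of $X$ in the regressions of $M$ and
  $Y$ on $(U,X)$. Let $b$ be the coefficient of $M\to Y$. The errors $\veps_M$
  and $\veps_Y$ are uncorrelated with those of $X$ if and only if
  $\veps_M=M-a_M^tX$ and the edges $X_j\to Y$ have the coefficient vector
  $a_Y-ba_M$. They are then uncorrelated with each other if and only if
  \[
  b=\Cov(Y-a_Y^tX,\veps_M)/\Var(\veps_M).
  \]
  So the model is saturated and everywhere identifiable. We test whether the
  coefficient of $X_1\to Y$ is zero.

  Let $\xi=(U,\zeta,\eta,\eta')$, with $\zeta$ of length $k$, and set
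  \[
  X=U+\tau\zeta,\qquad M=\tau^{-2}X_1+U_1+\eta,\qquad Y=-U_1+\eta+\tau\eta'.
  \]
  For standard normal $\xi$, the errors $U_1+\eta$ and $Y$ are uncorrelated,
  and the null hypothesis holds. Now take matrices in $\mathcal M_\tau$ with a
  positive definite limit. Let $f$ and $f'$ be the coefficients of $\zeta$ in
  the regressions of $\eta$ and $\eta'$ on $(U,\zeta)$; both converge. Then
  $a_M=\tau^{-2}e_1+f/\tau$ and $a_Y=f/\tau+f'$. Both $\tau\veps_M$ and
  $\tau(Y-a_Y^tX)$ equal $-f^tU$ up to terms that tend to zero. If the limit of
  $f$ were nonzero, then $b\to1$, and the first entry of $a_Y-ba_M$ would be
  $-\tau^{-2}(1+o(1))$, contrary to the null hypothesis. Thus we may take for
  $\mathcal M_0$ the hypothesis $f=0$. By normal regression theory,
  $\Lambda_0=-N\log V$ with $V\sim\mathrm{Beta}(\frac{N-2k}2,\frac k2)$.

  (ii) The variables are $C=(C_1,\dots,C_k)$, $D$, and $X_j,Y_j,X_j',Y_j'$ for
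  $j\le k$. Every $C_l$ is a parent of every $X'_j$ and $Y_j'$. The $3k$ pairs
  $\{D,C_j\}$, $\{X_j,Y_j\}$ and $\{X_j',Y_j'\}$ are not adjacent. All other
  pairs are joined by bi-directed edges. This diagram is ancestral, and its
  model satisfies
  \[
  \Cov(D,C)=0,\qquad\Cov(X_j,Y_j)=0,\qquad\Cov(X_j',Y_j'\mid C)=0.
  \]
  Let $\xi=(C,D,U,\zeta,\zeta',\zeta'')$, where the last four vectors have
  length $k$, and set
  \[
  X_j=U_j+D,\quad Y_j=U_j-D+\tau\zeta_j,\quad
  X_j'=X_j+\tau\zeta_j',\quad Y_j'=Y_j+\tau\zeta_j''.
  \]
  For standard normal $\xi$, this distribution is in the model, with $B=0$.
  Any positive definite limit of matrices from $\mathcal M_\tau$ satisfies
  $\Cov(D,C)=0$ and
  \[
  \Var(U_j\mid C)=\Var(D\mid C)=\Var(D)=\Var(U_j).
  \]
  Hence we may take for $\mathcal M_0$ the hypothesis that $C$ and $(D,U)$ are
  independent. Regressing the components of $(D,U)$ in turn gives
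  $\Lambda_0=-N\sum_{j=0}^k\log V_j$ with independent
  $V_j\sim\mathrm{Beta}(\frac{N-k-j}2,\frac k2)$.

  It remains to show that $-N\log V$ is stochastically larger than $\chi^2_k$
  when $V\sim\mathrm{Beta}(a,k/2)$ and $a\le(N-k)/2$. The ratio of the
  densities of $-\log V$ and $\chi^2_k/N$ at $y>0$ is proportional to
  \[
  e^{(N/2-a)y}\Big(\int_0^1e^{-uy}\,du\Big)^{k/2-1}.
  \]
  The logarithmic derivative of the integral lies in $(-1,0)$, and
  $N/2-a\ge k/2$. The ratio is therefore increasing, which gives the claim.
\end{proof}

\end{appendix}

\end{document}
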